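# Ordinal Similarity Needs Five Points to Certify Independence in Dimension Two and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triplet and Quadruplet Similarity Indices (TSI and QSI) compare two representations through the order of their distances, and both have expectation 1/2 for independent, tie-free representations. However, a score of 1/2 need not indicate independence. We show that no redesign on four points repairs this. In every Euclidean dimension $d\ge2$ there is a mixture $X$ of separated balls, and a representation $Y$ obtained by translating each ball, with the following property: the order of the six distances among four random points in $X$ is exactly independent of the corresponding order in $Y$. Every ordinal score averaged over triplets or quadruplets then has its chance expectation, although Mutual Nearest Neighbors reports perfect alignment on large samples. Combined with known upper bounds, this determines how many points are needed to characterize independence from distance comparisons, for two representations with densities on $\mathbb R^d$: four if $d=1$ and five if $d\ge2$.

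## 1 Introduction

A representation similarity score is useful only if we know what its values mean. Soares et al. (2026) proposed TSI and QSI largely for this reason. Each is the probability that a distance comparison has the same outcome in two spaces. In the absence of ties, independent representations score $1/2$ in expectation, whatever their distribution or dimension.

To read $1/2$ as "unrelated", one would want three further properties. *(i)* **A Converse:** a score at chance should imply independence. *(ii)* **Sensitivity to Neighborhoods:** representations with identical nearest neighbors should score above chance. *(iii)* **A Floor:** on large datasets, no pair should score appreciably below chance. Soares et al. conjecture the third property on the line and expect it for general metrics (their Appendix E).

TSI and QSI are only two of many possible scores. Four points have 720 possible distance orders in each space, and a better score could assign any weight to any pair of orders. We prove that, from dimension two onward, every informative score of this kind fails all three properties. Our main contributions are:

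- **An Exact Counterexample (Section 4.2):** For $d\ge2$, translating finitely many clusters can make the four-point distance orders of two representations independent (Theorem 1).
- **Consequences for Four-Point Scores (Sections 4.3–4.5):** All such scores can be at chance while neighborhoods agree perfectly (Corollary 1). None that is informative has chance as its floor (Corollary 2). Sparse sampling of quadruplets cannot reveal the dependence (Corollary 3).
- **The Exact Number of Points (Section 4.6):** For representations with densities on $\mathbb R^d$, the number is four on the line and five otherwise (Theorem 2). The upper bounds are known, and our contribution is the matching lower bound.

In particular, the five-point statistic of Moon and Chen (2022) has the smallest order possible for a statistic of distance comparisons.

## 2 Related Work

This section places the result between representation alignment and rank-based independence testing.

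**Ranks on the Line.** Yanagimoto (1970) showed that rank patterns of four observations characterize independence of two continuous real variables, while patterns of three do not. Král' and Pikhurko (2013) proved the corresponding result for quasirandom permutations. The associated statistic is the sign covariance $\tau^*$ of Bergsma and Dassios (2014). Its consistency was established for continuous marginals by Drton et al. (2020) and for arbitrary laws by Grünewald and Huang (2026).

**Distance Comparisons.** Heller et al. (2013) test independence of vectors using ranks of distances. Heller and Heller (2016) observe that applying a univariate statistic to distances from a sampled anchor raises its order by one. Moon and Chen (2022) apply $\tau^*$ in this way and obtain a five-point statistic that characterizes independence. This is the closest earlier work, and we know of no earlier result excluding four points. Four do suffice when numerical angles are available (Kim et al., 2020), so our lower bound is a cost of using only comparisons.

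**Proof Techniques.** Perturbing a product measure while preserving pattern frequencies is an established method for permutations (Kurečka, 2022; Crudele et al., 2024). Sorting pattern statistics by order of magnitude using the symmetric group follows Even-Zohar (2020b). The fact that every four-point distance order occurs in the plane is a case of a theorem of Almendra-Hernández and Martínez-Sandoval (2021). The ingredient we add is a family of perturbations concentrated near tied planar configurations, which controls all pattern frequencies simultaneously.

## 3 Background & Notation

Let $(X,Y)$ be two representations of a random input, with joint law $\mu$ on $\mathbb R^d\times\mathbb R^d$ and marginals $\alpha,\beta$. We call $\mu$ *regular* if both marginals have densities. Ties then have probability zero, but $Y$ may still be a function of $X$. A dataset consists of $N$ independent draws $(X_i,Y_i)$, and distances are Euclidean.

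TSI is the fraction of triples of distinct indices for which the comparison of $|X_i-X_j|$ with $|X_i-X_k|$ has the same outcome in $Y$. QSI is the analogous fraction for two disjoint pairs. $\mathrm{MutualNN}_k$ is the average fraction of $k$ nearest neighbors shared by the two spaces (Huh et al., 2024).

## 4 Limits of Ordinal Similarity

### 4.1 Formal Definitions

**Definition 1 (Patterns and Blindness).** The *pattern* $\pi(z_1,\dots,z_m)$ of a tie-free configuration is the ordering of the pairs $\{i,j\}$ by $|z_i-z_j|$. A regular law is *$m$-blind* if $\pi(X_1,\dots,X_m)$ and $\pi(Y_1,\dots,Y_m)$ are independent.

Let $\Omega$ be the set of the 720 orderings of the six pairs in $\{1,2,3,4\}$. Let $P_\mu\in\mathbb R^{\Omega\times\Omega}$ be the joint law of the two four-point patterns, and set
$$\Delta(\mu)=P_\mu-P_{\alpha\otimes\beta}.$$
Thus $\mu$ is 4-blind exactly when $\Delta(\mu)=0$. The matrix $\Delta(\mu)$ has zero row and column sums, and it is unchanged when the four points are relabeled in both patterns. We write $V$ for the space of all matrices with these properties.

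**Definition 2 (Four-Point Score).** For $\Phi:\Omega\times\Omega\to\mathbb R$, the score $S_\Phi$ is the average of $\Phi$, evaluated at the two patterns, over all ordered quadruplets of distinct indices. Its *population value* is $\langle\Phi,P_\mu\rangle$, and its *chance level* is $\langle\Phi,P_{\alpha\otimes\beta}\rangle$.

TSI and QSI are four-point scores with chance level $1/2$. The definition also allows chance levels that depend on the marginals.

**Definition 3 (Cluster Translation).** A *cluster translation* is the law of
$$(X,Y)=(u_J+Z,\;v_J+Z).$$
Here $J$ takes finitely many values, each with positive probability, and $Z$ is independent of $J$ and uniform on the unit ball. The centers satisfy $|u_i-u_j|>4$ and $|v_i-v_j|>4$ for $i\ne j$.

Such a law is regular and dependent. Each representation determines the other, and all distances within a cluster are preserved.

### 4.2 Dependence That Four Points Cannot See

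**Theorem 1 (Blind Cluster Translations).** *For every $d\ge2$, the values of $\Delta$ on cluster translations in $\mathbb R^d$ include a neighborhood of $0$ in $V$. In particular, some cluster translation is 4-blind.*

The proof is in Appendix A. The space $V$ has dimension 21,541, so blindness requires that many equations to hold at once. Having more parameters than equations does not ensure a solution, because a combination of the equations could be a sum of squares that vanishes only at independence. On the line, $\tau^*$ is such a combination.

The plane differs for a geometric reason. On the line, a pattern can change when two points pass through each other. In the plane collisions can be avoided, and every remaining change involves at least three points. We place small perturbations at these points so that they contribute only when sampled together. The leading contribution is then a product of separate amplitudes, which can take either sign.

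### 4.3 Separation from Neighborhood Consistency

Soares et al. prove that, without ties, TSI equals one exactly when neighborhoods agree at every scale. Agreement at every scale up to a constant fraction of the dataset has no comparable consequence.

**Corollary 1 (Perfect Neighborhoods at Chance).** *For $d\ge2$, there are a cluster translation and a constant $c>0$ such that:*

1. *For every $N\ge4$, every four-point score has expectation equal to its chance level, and it converges to that level almost surely. In particular, TSI and QSI tend to $1/2$.*
2. *With probability $1-e^{-\Omega(N)}$, $\mathrm{MutualNN}_k=1$ for all $1\le k\le cN$.*

### 4.4 Chance Is Not a Floor

**Corollary 2 (No Informative Score Has a Floor at Chance).** *Fix $d\ge2$ and a four-point score. Either its population value equals its chance level for every regular law, or some cluster translations score strictly above chance and others strictly below.*

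This refutes the expected extension of the floor conjecture, already for the Euclidean plane. It also excludes every repair that reweights or combines comparisons within a quadruplet.

### 4.5 Limits of Sampling

TSI and QSI are made scalable by sampling a number of tuples that does not grow with $N$. In this regime, replacing the average by another function of the sampled patterns does not help.

**Corollary 3 (Indistinguishability from Sampled Quadruplets).** *Let $\mu$ be 4-blind. Sample $\ell$ quadruplets independently and uniformly from a dataset of size $N$, and record both patterns of each. The laws of this record under $\mu$ and $\alpha\otimes\beta$ differ by at most $8\ell^2/N$ in total variation.*

All three corollaries are proved in Appendix B.

### 4.6 The Exact Number of Points

Given an anchor and four further points, their *split* is the unordered partition into the two nearest to the anchor and the two farthest. There are three possible splits.

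**Proposition 1 (Five Points Suffice; Moon and Chen, 2022).** *For a regular law and five independent draws, the splits in $X$ and $Y$ agree with probability at least $1/3$. Equality holds exactly when $X$ and $Y$ are independent.*

Appendix C includes a short proof under our assumptions. The empirical agreement rate can be computed in $O(N^2\log N)$ time by running the algorithm of Even-Zohar (2020a) at each anchor. This is the same bound as for TSI.

**Theorem 2 (Minimal Number of Points).** *The least $m$ such that every $m$-blind regular law on $\mathbb R^d\times\mathbb R^d$ is a product law is $4$ for $d=1$ and $5$ for $d\ge2$.*

## 5 Illustrative Examples

Two weaker failures have explicit examples, both available on the line.

### 5.1 Dependence That Three Points Cannot See

Let $(A,B)$ equal $(1,1)$, $(1,-1)$ and $(-1,1)$ with probabilities $1/2$, $1/4$ and $1/4$. The signs are dependent, and $\mathbb E[AB]=0$. In any dimension, fix a unit vector $u$ and put $X=3Au+Z$ and $Y=3Bu+Z'$, with independent noises uniform on the unit ball. Then $X$ and $Y$ are dependent.

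A three-point pattern specifies the closest pair and which of its members is nearer to the third point. If $A_1,A_2,A_3$ are equal, all six patterns are equally likely. Otherwise the pair with equal signs is closest, and its members are exchangeable. Given the signs, each pattern with closest pair $\{i,j\}$ therefore has probability
$$\frac16+\frac14\Big(A_iA_j-\frac{A_1A_2+A_1A_3+A_2A_3}{3}\Big).$$
The same formula holds for $Y$, and the two patterns are conditionally independent given all signs.

The bracket has mean zero. Any two pairs in $\{1,2,3\}$ share an index, so each $\mathbb E[A_iA_jB_kB_l]$ contains the factor $\mathbb E[AB]=0$. Every pair of patterns thus has probability $1/36$, and the law is 3-blind.

### 5.2 Scores Below Chance on the Line

Take $x_i=(-3)^i$ and $y_i=(-3)^{-i}$ for $i\le N$. In $X$, a pair with a larger maximum index is longer. In $Y$, a pair with a smaller minimum index is longer. Two disjoint pairs agree exactly when one contains both extreme indices, so QSI equals $1/3$.

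For $i<j<k$, the comparison anchored at $j$ never agrees. The one anchored at $k$ agrees exactly when $k-j$ is even, and the one anchored at $i$ exactly when $j-i$ is even. Hence TSI tends to $1/3$, and the floor conjecture also fails on the line.

## 6 Conclusion

From dimension two onward, the full law of the distance comparisons on four points cannot distinguish independent representations from representations that determine each other. A fifth point removes this limitation at the same asymptotic cost as TSI.

The construction is a worst case. We do not estimate its number of clusters or the constant $c$, and we make no claim that trained models behave this way. It extends to unequal dimensions, both at least two, and to cosine similarity in dimension at least three (Appendix A.5). We do not settle the case in which exactly one representation is scalar.

## Appendix

The proofs are arranged in three parts:

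- Appendix A proves Theorem 1, working in the plane until the last step.
- Appendix B proves the corollaries.
- Appendix C proves Proposition 1 and Theorem 2.

## A Blind Cluster Translations

### A.1 Grading by Order of Perturbation

We first split $V$ according to the lowest order at which a perturbation of a product law can affect it.

The group $G=S_4$ acts orthogonally on $\mathbb R^\Omega$ by relabeling the basis vectors $e_\pi$. Let $R$ be the subspace of vectors with coordinate sum zero. Then $V=(R\otimes R)^G$, where a superscript denotes fixed vectors. Write $\mathrm{Sym}$ for averaging a tensor over the diagonal action of $G$. The action on $\Omega$ is free, with 30 orbits, so $\dim V=720^2/24-2\cdot29-1=21{,}541$.

For $k=1,2,3$, let $H_k$ be the subgroup fixing each of $1,\dots,k$. Let $U_k$ be the span of the $G$-translates of $R^{H_k}$, and put $U_0=0$. Then $U_1\subseteq U_2\subseteq U_3=R$. Let $R_k$ be the orthogonal complement of $U_{k-1}$ in $U_k$. The orthogonal projection $\Pi_k$ onto $R_k$ commutes with $G$.

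**Lemma 1 (Graded Decomposition).** *We have $V=V_1\oplus V_2\oplus V_3$, where $V_k=(R_k\otimes R_k)^G$. The tensors $\mathrm{Sym}(a\otimes b)$ with $a,b\in R_k^{H_k}$ span $V_k$.*

*Proof.* The space $U_k$ is the sum of those isotypic components of $R$ whose irreducible type has a nonzero $H_k$-fixed vector. Different $R_k$ therefore share no irreducible type, and Schur's lemma gives the decomposition.

View $M\in V_k$ as an equivariant map on $R_k$. If $M$ is orthogonal to all the stated tensors, then $\langle a,Mb\rangle=0$ for all $a,b\in R_k^{H_k}$. Since $Mb$ is itself fixed by $H_k$, it is zero. The translates of these $b$ span $\Pi_kU_k=R_k$, so $M=0$. ∎

### A.2 Walls Span Every Grade

A *wall* is a configuration $c\in(\mathbb R^2)^4$ in which exactly one of the 15 distance comparisons is a tie. Its points are distinct, since a collision causes at least two ties. Its *support* is the union of the two tied pairs and has three or four elements. A wall is *standard* if its support contains $\{1,2,3\}$.

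Let $q(z)$ be the difference of the squared lengths of the two tied pairs. For $i$ in the support, the partial gradient $\nabla_iq(c)$ is twice the difference of two distinct points of $c$, and so is nonzero.

Near $c$, the pattern is some $\pi^+$ where $q>0$ and some $\pi^-$ where $q<0$. Define
$$w(c)=e_{\pi^+}-e_{\pi^-},\qquad w_k(c)=\Pi_k\sum_{\sigma\in H_k}\sigma w(c).$$
We say that $\varphi\in\mathbb R^\Omega$ has *no jump* at $c$ if $\langle\varphi,w(c)\rangle=0$.

**Lemma 2 (Moving One Point).** *If $\varphi$ has no jump at any wall whose support contains $i$, then $\varphi(\pi(z))$ is the same on any two tie-free configurations differing only in $z_i$. If $\varphi\circ\pi$ is constant, and in particular if $\varphi$ has no jump at any wall, then $\varphi$ is constant on $\Omega$.*

*Proof.* Fix the other three points, whose distances are distinct. The positions of $z_i$ causing a tie form three lines and nine circles. These twelve curves are distinct, so only finitely many positions lie on two of them. Every other position on a curve gives a wall whose support contains $i$. Thus $\varphi\circ\pi$ extends to a locally constant function on the plane minus a finite set, which is connected.

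Suppose $\varphi$ has no jumps. Perturb two tie-free configurations slightly, without changing their patterns, so that all mixtures of their coordinates are tie-free. Replacing one point at a time shows that $\varphi\circ\pi$ is constant.

Finally, every element of $\Omega$ occurs in the plane. Relabel so that $\{1,2\}$ is shortest. Give the other five pairs lengths close to $1$ in the prescribed order, and draw the triangles $134$ and $234$ on the same side of their common edge. Then $|z_1-z_2|$ is close to zero, as required. ∎

**Lemma 3 (Spanning).** *For $k=1,2,3$, the vectors $w_k(c)$, over all standard walls $c$, span $R_k^{H_k}$.*

*Proof.* Let $\varphi\in R_k^{H_k}$ be orthogonal to all of them. Then $\varphi$ has no jump at standard walls. By $H_k$-invariance, it has no jump at any wall whose support contains $\{1,\dots,k\}$. It suffices to show that $\varphi$ is constant, since its coordinates sum to zero.

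*Case $k=3$.* For a transposition $\tau$, the vector $\varphi+\tau\varphi$ lies in $U_2\cap R_3=0$. So relabeling changes $\varphi$ only by a sign. Every wall can be relabeled to a standard one, and hence $\varphi$ has no jumps. Lemma 2 applies.

*Case $k=2$.* Put $\varphi_{ij}=\sigma\varphi$ for any $\sigma$ with $\sigma(1)=i$ and $\sigma(2)=j$. This vector has no jump at walls whose support contains $i$ and $j$. Each of the sums
$$\varphi_{12}+\varphi_{13}+\varphi_{14},\qquad \varphi_{12}+\varphi_{32}+\varphi_{42}$$
is fixed by the stabilizer of one index. Both therefore lie in $U_1\cap R_2=0$. The first identity shows that $\varphi=\varphi_{12}$ has no jump at walls with support $\{1,3,4\}$. The second does the same for $\{2,3,4\}$. All other supports contain $1$ and $2$, so Lemma 2 applies.

*Case $k=1$.* By Lemma 2, $\varphi(\pi(z))=\psi(z_2,z_3,z_4)$ for a function $\psi$ on triples with distinct distances. This function is locally constant and invariant under isometries. It is symmetric because $H_1$ fixes $\varphi$. Hence it is a locally constant function of the sorted side lengths, which range over the convex set $\{0<l_1<l_2<l_3\le l_1+l_2\}$. So $\psi$ is constant, and Lemma 2 finishes the proof. ∎

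### A.3 Isolating Walls

We now construct perturbations that produce prescribed vectors $w_k(c)$ without interfering with each other.

For finite signed measures with densities on $\mathbb R^2$, define
$$T(\nu_1,\dots,\nu_4)=\int e_{\pi(z)}\,d\nu_1(z_1)\cdots d\nu_4(z_4).$$
Permuting the arguments relabels the result. Write $T_\alpha(f_1,\dots,f_k)$ when the last $4-k$ arguments equal $\alpha$. If the $f_i$ have total mass zero and $k\le3$, this vector lies in $R^{H_k}\subseteq U_k$.

Let $\Gamma$ be a finite set. For each $\gamma\in\Gamma$, fix an order $k_\gamma\in\{1,2,3\}$ and a standard wall $c^\gamma$. Put $\mathcal A=\{(\gamma,i):\gamma\in\Gamma,\ 1\le i\le k_\gamma\}$.

**Lemma 4 (Isolation).** *There are nonzero constants $\kappa_\gamma$ with the following property. For every $\theta>0$ there are $\eta>0$, a probability measure $\alpha$ with positive density, and zero-mass signed measures $(f_a)_{a\in\mathcal A}$ with bounded densities relative to $\alpha$, such that for $k=1,2,3$ the vector*
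$$\eta^{k-3}\,\Pi_kT_\alpha(f_{a_1},\dots,f_{a_k})$$

*(a) is within $\theta$ of $\kappa_\gamma w_k(c^\gamma)$ if $k=k_\gamma$ and $a_i=(\gamma,i)$ for every $i$;*

*(b) is within $\theta$ of zero if $(a_1,\dots,a_k)$ is not a rearrangement of a tuple in (a).*

*Proof.* **Placing the walls.** Translate each wall so that $c_4^\gamma=0$, and dilate it by a factor $\lambda_\gamma>0$. Call the origin and the resulting points *sites*. For generic dilations the sites are distinct, and the only ties between different pairs of sites are the walls' own ties.

To verify this, regard squared distances as polynomials in the dilations. Within wall $\gamma$ they are positive multiples of $\lambda_\gamma^2$, distinct apart from its tie. Across two walls they have the form
$$\lambda_\gamma^2|c_i^\gamma|^2+\lambda_{\gamma'}^2|c_j^{\gamma'}|^2-2\lambda_\gamma\lambda_{\gamma'}\langle c_i^\gamma,c_j^{\gamma'}\rangle .$$
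In a standard wall, $|c_1|,|c_2|,|c_3|$ are distinct and positive, so this polynomial identifies both sites. All these polynomials are therefore nonzero and, apart from the intended ties, different. Fix generic dilations and absorb them into $c^\gamma$.

**Defining the measures.** Call $c_i^\gamma$ *active* if $i\le k_\gamma$ and *passive* if $k_\gamma<i\le3$. Let $v_\gamma\in\mathbb R^2$ be vectors to be chosen below. For $a=(\gamma,i)$ and $\delta>0$, set
$$x_a=c_i^\gamma+\delta\,\mathbb I[i=1]\,v_\gamma,\qquad f_a=\mathcal N(x_a,2\delta^2I)-\mathcal N(x_a,\delta^2I).$$
Let $\alpha_0$ be the probability measure proportional to
$$\mathcal N(0,\delta^4I)+\eta\sum_{u\text{ passive}}\mathcal N(u,\delta^4I).$$
We first prove the estimates for $\alpha_0$, letting $\delta\to0$ and then $\eta\to0$.

If $k=3$ and two of the $a_j$ coincide, then $T_{\alpha_0}$ is fixed by a transposition and $\Pi_3$ annihilates it. Exclude this case from now on.

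Expand the $4-k$ copies of $\alpha_0$. The terms that never use the origin contribute $O(\eta^{4-k})$ uniformly in $\delta$. They vanish in the limit after multiplication by $\eta^{k-3}$.

Each remaining term assigns sites $s_1,\dots,s_4$ to the four arguments, and at least one is the origin. Apart from its weight, the term is a signed sum of pattern laws over $r\in\{1,\sqrt2\}^k$. The signs $\chi(r)=(-1)^{\#\{j:r_j=1\}}$ sum to zero, and the points are
$$z_j=x_{a_j}+\delta r_j\xi_j\quad(j\le k),\qquad z_j=s_j+\delta^2\xi_j\quad(j>k),$$
with independent standard Gaussians $\xi_j$.

**Terms containing no whole wall.** Suppose the $s_j$ do not include all three nonzero sites of any wall. We claim that the limiting pattern law is independent of $r$, so that the term tends to zero.

Consider the comparison of $\{i,j\}$ with $\{i',j'\}$. There are three possibilities.

- The site distances differ. They then decide the comparison in the limit.
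- Both site distances are zero. The comparison is then between the lengths of two within-site differences.
- The site distances are equal and positive. Both pairs then occupy the same two sites, say $s_i=s_{i'}$ and $s_j=s_{j'}$, and
$$|z_i-z_j|^2-|z_{i'}-z_{j'}|^2=\big\langle (z_i-z_{i'})-(z_j-z_{j'}),\;2(s_i-s_j)+o(1)\big\rangle .$$

Almost surely, then, the limiting pattern depends only on the sites and on differences between points at a common site. At the origin and at passive sites, these differences have order $\delta^2$ and do not involve $r$.

An active site is repeated only when $k=2$ and $a_1=a_2$. In that case $z_1-z_2=\delta(r_1\xi_1-r_2\xi_2)$ dominates every other within-site difference, so only its direction matters. That direction is uniform for every $r$ and independent of $\xi_3,\xi_4$. This proves the claim.

**Terms containing a whole wall.** Otherwise the four sites are exactly those of some $c^\gamma$. Active sites occupy precisely the first $k$ arguments. So $k=k_\gamma$, and $(a_1,\dots,a_k)$ is a rearrangement of the tuple in (a). This proves (b).

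Take the tuple in (a) and the assignment $s_j=c_j^\gamma$, whose weight is $\eta^{3-k}(1+O(\eta))$. With $q$ the tie polynomial of $c^\gamma$,
$$\frac{q(z)}\delta\longrightarrow b+\sum_{j\le k}r_j\langle\nabla_jq(c^\gamma),\xi_j\rangle,\qquad b=\langle\nabla_1q(c^\gamma),v_\gamma\rangle .$$
The limit is Gaussian with variance $\sigma_r^2=\sum_{j\le k}r_j^2|\nabla_jq(c^\gamma)|^2$. Let $Q$ be the standard Gaussian upper tail. The signed sum of pattern laws tends to $\kappa_\gamma w(c^\gamma)$, where
$$\kappa_\gamma=-\sum_r\chi(r)\,Q(b/\sigma_r).$$

All gradients here are nonzero, so $\sigma_r$ has its unique maximum at $r=(\sqrt2,\dots,\sqrt2)$. That term dominates the sum as $b\to\infty$. Fix $v_\gamma$ with $b$ large enough that $\kappa_\gamma\ne0$. The other assignments of the last $4-k$ sites give the $H_k$-translates, which proves (a).

**Domination.** Fix $\eta$ and then $\delta$ so that all errors are below $\theta/2$. Obtain $\alpha$ by mixing into $\alpha_0$ a small positive amount of each $\mathcal N(x_a,2\delta^2I)$. Each $f_a$ now has bounded density relative to $\alpha$. Since $T$ is continuous in total variation, a small enough amount keeps the errors below $\theta$. ∎

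### A.4 Controlling All Pattern Frequencies

**Lemma 5 (A Nearly Linear Family).** *Let $\mathcal B$ be the closed unit ball of $\mathbb R^{\dim V}$. There are planar laws $\alpha,\beta$ with positive densities, couplings $(\mu_t)_{t\in\mathcal B}$ of them depending affinely on $t$, and a linear isomorphism $\Lambda:V\to\mathbb R^{\dim V}$, such that for all $t\in\mathcal B$,*
$$\tfrac12\,\alpha\otimes\beta\le\mu_t\le2\,\alpha\otimes\beta,\qquad |\Lambda\Delta(\mu_t)-t|\le\tfrac14 .$$

*Proof.* By Lemmas 1 and 3, $V$ has a basis
$$E_\gamma=\mathrm{Sym}\big(w_{k_\gamma}(c^\gamma)\otimes w_{k_\gamma}(\tilde c^\gamma)\big)\in V_{k_\gamma},\qquad\gamma\in\Gamma,$$
with standard walls $c^\gamma,\tilde c^\gamma$. Apply Lemma 4 with tolerance $\theta\le1$ to each of the two lists. This gives $(\kappa_\gamma,\eta,\alpha,f_a)$ and $(\tilde\kappa_\gamma,\tilde\eta,\beta,h_a)$, with the same index set $\mathcal A$.

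For $t=(t_\gamma)\in\mathcal B$, set $t_{(\gamma,1)}=t_\gamma$ and $t_{(\gamma,i)}=1$ for $i>1$. Define
$$\mu_t=\alpha\otimes\beta+\varepsilon\sum_{a\in\mathcal A}t_a\,f_a\otimes h_a .$$
Its marginals are $\alpha$ and $\beta$, and for small $\varepsilon>0$ it satisfies the stated density bounds. Expanding the four copies of $\mu_t$ gives $\Delta(\mu_t)=\sum_{k=1}^4\varepsilon^kF_k(t)$, where
$$F_k(t)=\binom4k\sum_{a_1,\dots,a_k}t_{a_1}\cdots t_{a_k}\,\mathrm{Sym}\big(T_\alpha(f_{a_1},\dots,f_{a_k})\otimes T_\beta(h_{a_1},\dots,h_{a_k})\big).$$

For $j<k\le3$ we have $F_j(t)\in U_j\otimes U_j$, so $\Pi_k\otimes\Pi_k$ annihilates it. Therefore, uniformly on $\mathcal B$,
$$\varepsilon^{-k}(\Pi_k\otimes\Pi_k)\Delta(\mu_t)=(\Pi_k\otimes\Pi_k)F_k(t)+O(\varepsilon).$$

The $k!$ rearrangements of a tuple in Lemma 4(a) contribute equally to $F_k$, because both factors are relabeled together. Lemma 4 thus gives
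$$(\eta\tilde\eta)^{k-3}(\Pi_k\otimes\Pi_k)F_k(t)=\binom4k k!\sum_{\gamma:\,k_\gamma=k}t_\gamma\kappa_\gamma\tilde\kappa_\gamma E_\gamma+O(\theta).$$
The constant in $O(\theta)$ depends only on the walls and on $\kappa_\gamma,\tilde\kappa_\gamma$.

Summed over $k=1,2,3$, the main terms define a linear isomorphism $M:\mathbb R^\Gamma\to V$ that does not depend on $\theta$ or $\varepsilon$. Let $D$ multiply $V_k$ by $\varepsilon^{-k}(\eta\tilde\eta)^{k-3}$, and put $\Lambda=M^{-1}D$. Choosing $\theta$ small and then $\varepsilon$ small gives the estimate. ∎

### A.5 Proof of Theorem 1

We round the family to cluster translations and then solve the equations exactly by a fixed-point argument.

**Rounding.** Fix $r>0$. Partition $\mathbb R^2\times\mathbb R^2$ into finitely many cubes of diameter at most $r$ and one outer cell of $(\alpha\otimes\beta)$-mass at most $r$. Choose $(u_j,v_j)$ in cell $j$, with all $u_j$ distinct and all $v_j$ distinct. Choose $0<\rho\le r$ so that both families of centers have separation greater than $4\rho$. Regard $\mathbb R^2$ as the span of the first two coordinates of $\mathbb R^d$.

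Draw $(X,Y)\sim\mu_t$, let $J$ be its cell, and let $Z$ be independent and uniform on the unit ball of $\mathbb R^d$. Let $\mu_t'$ be the law of $(u_J+\rho Z,\,v_J+\rho Z)$. Every cell has positive probability, so after scaling by $1/\rho$ this is a cluster translation. Its weights are affine in $t$, so $\Delta(\mu'_t)$ is continuous in $t$.

Apply this rounding to four independent draws. With probability at least $1-8r$, none lies in the outer cell, and then each distance changes by at most $4r$. The patterns are then unchanged unless two distances in $X$, or two in $Y$, differ by at most $8r$. The probability of each of these two events depends only on $r$ and the relevant marginal, and it tends to zero with $r$.

Hence $P_{\mu'_t}\to P_{\mu_t}$ uniformly in $t$. The same holds for $\Delta$, which is $P$ minus the product of its marginals. For small $r$,
$$|\Lambda\Delta(\mu'_t)-t|\le\tfrac12\qquad(t\in\mathcal B).$$

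**Solving.** For $|s|\le1/2$, the continuous map $t\mapsto t-\Lambda\Delta(\mu_t')+s$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Delta(\mu'_t)=\Lambda^{-1}s$. These values form a neighborhood of $0$ in $V$. ∎

**Other settings.** For dimensions $p,q\ge2$, use separate noises, uniform on the unit balls of $\mathbb R^p$ and $\mathbb R^q$. The argument is unchanged and yields a 4-blind law. It is dependent because both representations determine $J$.

For cosine similarity in dimension $d\ge3$, add $Le$ to both rounded representations, where $e$ is the last coordinate vector. Uniformly on bounded sets, $(x+Le)/|x+Le|=e+x_\perp/L+O(L^{-2})$, where $x_\perp$ is the component orthogonal to $e$. For large $L$, the distances between normalized points, multiplied by $L$, are therefore within $5r$ of the original planar distances outside the outer cell. The same two steps apply.

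## B Consequences for Four-Point Scores

**Proof of Corollary 1.** Take a 4-blind cluster translation. Then $\mathbb E S_\Phi=\langle\Phi,P_\mu\rangle=\langle\Phi,P_{\alpha\otimes\beta}\rangle$. Almost sure convergence is the strong law for bounded U-statistics.

Let there be $n$ clusters, with smallest weight $2c$. By Hoeffding's inequality, every cluster contains more than $cN$ sample points with probability at least $1-ne^{-2c^2N}$. Distances within a cluster are at most $2$, and distances between clusters exceed $2$. For $k\le cN$, the $k$ nearest neighbors of each point therefore lie in its own cluster, where the two representations have identical distances. ∎

**Proof of Corollary 2.** The population value minus the chance level is $\langle\Phi,\Delta(\mu)\rangle$. If $\Phi$ is orthogonal to $V$, this is always zero. Otherwise it takes both signs on the neighborhood supplied by Theorem 1. ∎

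**Proof of Corollary 3.** Two sampled quadruplets intersect with probability at most $16/N$. All $\ell$ are therefore disjoint except with probability at most $8\ell^2/N$. Given disjoint indices, the record consists of independent draws from $P_\mu=P_{\alpha\otimes\beta}$ under either law. ∎

## C The Exact Number of Points

We use the following published result (Yanagimoto, 1970; Bergsma and Dassios, 2014; Drton et al., 2020; see also Even-Zohar, 2020a, Section 5.2).

**Fact.** *Let $(U,W)$ be real random variables with continuous marginal distribution functions. Among four independent copies, form the unordered partition into the two smallest and the two largest, once by $U$ and once by $W$. The partitions agree with probability at least $1/3$, with equality exactly when $U$ and $W$ are independent.*

**Proof of Proposition 1.** Condition on the anchor $(x,y)$ and apply the Fact to $(|X-x|,|Y-y|)$. This gives the inequality, and it gives equality for product laws.

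Conversely, suppose equality holds. For $\mu$-almost every anchor, the two distances are independent, so their joint law is the same under $\mu$ and $\alpha\otimes\beta$. The two measures therefore agree on every Euclidean ball of $\mathbb R^{2d}$ centered at that anchor. By the Lebesgue–Besicovitch differentiation theorem, the part of $\alpha\otimes\beta$ that is absolutely continuous with respect to $\mu$ has density one. Both measures have mass one, so they are equal. ∎

**Proof of Theorem 2.** An $m$-blind law is also blind for fewer points. Section 5.1 therefore gives $m\ge4$ in every dimension, and Theorem 1 gives $m\ge5$ for $d\ge2$.

For a 5-blind law the two splits are independent, and each is uniform by exchangeability. They agree with probability $1/3$, so Proposition 1 gives independence.

On the line, a four-point pattern determines the partition into the two leftmost and the two rightmost points. Indeed, the longest pair consists of the extremes, and the partner of each extreme is its nearest neighbor. For a 4-blind law these partitions are independent and uniform, so the Fact gives independence of $X$ and $Y$. ∎
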